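# The Optimal Sample Complexity of Decentralized AUPRC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of the Area Under the Precision-Recall Curve (AUPRC) on a network of $K$ devices, each holding $n$ examples of which $m$ are positive. Gao, Duan, Zhang and Wu find an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-4})$ samples per device and $\mathcal O(\epsilon^{-4+4\alpha})$ communication rounds, $\alpha<1/4$, provided the surrogate loss is bounded away from zero. We remove this condition, which the sigmoid loss violates even for linear models. With $N=Kn$, our main method uses
$$\mathcal O\Big(N+\frac{\sqrt N}{\epsilon^2}+\frac{N}{\epsilon\log(e+N\epsilon^2)}\Big)$$
samples in the whole network, at any level of class imbalance. It needs $\mathcal O(\epsilon^{-2}/\sqrt{1-\lambda})$ rounds up to a factor logarithmic in $K$, where $1-\lambda$ is the spectral gap. For small $\epsilon$, we prove that no randomized algorithm can improve this sample complexity by more than a constant factor when the network holds at most $\epsilon^{-2}$ positives. With more positives, the complexity for the sigmoid loss is $(n/m)\epsilon^{-3}$ up to logarithmic factors.

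## 1 Introduction

When positive examples are rare, a classifier is usually judged by its precision-recall curve. Qi et al. [1] showed that a smooth version of the area under this curve can be optimized as a compositional problem. Gao, Duan, Zhang and Wu [2] carried this approach to data stored on a peer-to-peer network. Their methods, SE-DSCGDM and CE-DSCGDM, need $\mathcal O(\epsilon^{-4})$ samples on every device. The second method communicates $\mathcal O(\epsilon^{-4+4\alpha})$ times, with $\alpha\in(0,1/4)$.

Three issues remain. First, [2] assumes that every pairwise loss is at least a constant $C>0$. The sigmoid loss of a well-ranked pair is exponentially small, so $C$ is tiny for bounded scores and does not exist for linear scores. Second, the guarantee does not improve as devices are added. Third, it does not tell us the true cost of imbalance. Faster single-machine methods [3, 4] do not answer this either, since their constants depend on a lower bound for the denominator of the precision.

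We address all three issues by viewing each precision as an expectation under a distribution that can be sampled exactly. This yields unbiased estimators of gradients and gradient differences whose size does not depend on how small the losses are. Imbalance then affects only the cost of sampling, which we control with occasional passes over the data. Write
$$\Phi(N,\epsilon)=\frac{\sqrt N}{\epsilon^2}+\frac{N}{\epsilon\log(e+N\epsilon^2)} .\tag{1.1}$$
Our contributions, compared with earlier work in Table 1, are the following.

- We give a decentralized method that uses $\mathcal O(N+\Phi(N,\epsilon))$ samples and $\tilde{\mathcal O}(\epsilon^{-2}/\sqrt{1-\lambda})$ rounds, under assumptions strictly weaker than those of [2].
- We give a variant without full passes. For the sigmoid loss it uses $\mathcal O(\frac nm\log(em)\,\epsilon^{-3})$ samples.
- We prove a lower bound for all randomized algorithms. It matches the first method up to a constant when $Km\le\epsilon^{-2}$, and the second up to logarithms otherwise.

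| | Method | Total samples | Communication rounds |
|---|---|---|---|
| Single-machine | SOX [5] | $\mathcal O(m\epsilon^{-4})$ | – |
| | E-BSpiderBoost [4] | $\mathcal O(\epsilon^{-3.5})$ | – |
| | MSVR [3] | $\mathcal O(m\min\{\sqrt n\,\epsilon^{-2},\epsilon^{-3}\})$ | – |
| Decentralized | SE-DSCGDM [2] | $\mathcal O(Km\epsilon^{-4})$ | $\mathcal O(\epsilon^{-4})$ |
| | CE-DSCGDM [2] | $\mathcal O(Km\epsilon^{-4})$ | $\mathcal O(\epsilon^{-4+4\alpha})$ |
| | Theorem 4.1 | $\mathcal O(N+\Phi(N,\epsilon))$ | $\tilde{\mathcal O}(\epsilon^{-2}/\sqrt{1-\lambda})$ |
| | Theorem 4.2 (sigmoid) | $\mathcal O(\frac nm\log(em)\epsilon^{-3})$ | $\tilde{\mathcal O}(\epsilon^{-2}/\sqrt{1-\lambda})$ |
| Lower bound | Theorem 4.3 | $\Omega\big(\Phi(\min\{N,\frac{n}{m\epsilon^2}\},\epsilon)\big)$ | – |

**Table 1.** Cost of finding an $\epsilon$-stationary point. The earlier bounds hide constants that depend on a lower bound for the denominators. For [2], the factor $m$ comes from its Eqs. (4.8) and (4.11), and the rounds show only the dependence on $\epsilon$. The single-machine rows count pairs of examples (see Remark 2). The notation $\tilde{\mathcal O}$ hides at most a factor $\log(2K)$.

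## 2 Related Works

### 2.1 AUPRC Maximization

The compositional formulation is due to [1], with complexity $\mathcal O(\epsilon^{-5})$. Momentum reduces this to $\mathcal O(\epsilon^{-4})$ [5, 6]. On networks, besides [2], Wu et al. [7] obtain $\mathcal O(\epsilon^{-5})$ for an online version of the problem. All of these methods use biased gradient estimators.

### 2.2 Stochastic Compositional Optimization

**Variance Reduction and Debiasing.** MSVR [3] attains $\mathcal O(m\epsilon^{-3})$, and $\mathcal O(m\sqrt n\,\epsilon^{-2})$ for finite sums. Its better dependence on $m$ requires a linear outer gradient, which the precision ratio does not have. Bias can also be reduced by extrapolation [4] or multilevel Monte Carlo [8], and both can be combined with variance reduction.

We borrow two other ideas. Rejection sampling from a distribution tabulated at a nearby point was used by Asi et al. [9] for convex softmax minimization, following [10]. Estimating a ratio of normalizing constants with an auxiliary exact draw is the idea behind the exchange algorithm and its precursor [11, 12].

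**Decentralized Optimization.** For ordinary finite sums, recursive gradient estimators [13, 14] have been combined with gradient tracking [15, 16]. DEAREST [16] uses $\mathcal O(N+\sqrt N\epsilon^{-2})$ samples and $\mathcal O(\epsilon^{-2}/\sqrt{1-\lambda})$ rounds. Our outer loop and its analysis follow this line of work, with the Chebyshev mixing of [17].

**Lower Bounds.** Our hard instance uses the monotone chain of Carmon et al. [18] and a smoothed progress indicator as in Arjevani et al. [19]. It spreads each hidden direction over many examples, as Peng, Tang and Jia [20] do to prove $\Omega(\sqrt N\epsilon^{-2})$ for individually smooth finite sums. It also hides informative examples among uninformative ones, as [10] does for the maximum of convex losses. None of these results gives the second term of (1.1), which is absent for ordinary nonconvex finite sums.

## 3 Preliminaries

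### 3.1 Precision as an Expectation

Index the examples of a device by $[n]$, with the positives first, and let $y_j=\mathbb I(j\le m)$. For $i\in[m]$ and $j\in[n]$, the loss $\ell_{ij}(x)>0$ is a surrogate for the event that model $x\in\mathbb R^d$ ranks $j$ above $i$. The standard choice is
$$\ell_{ij}(x)=\sigma\big(\rho\,(h_j(x)-h_i(x))\big),\qquad \sigma(z)=\frac1{1+e^{-z}},\tag{3.1}$$
where $h_j$ is the score of example $j$ and $\rho>0$. Put
$$Z_i(x)=\sum_{j=1}^n\ell_{ij}(x),\qquad P_{ij}(x)=\frac{\ell_{ij}(x)}{Z_i(x)} .$$
Then $P_i(x)$ is a distribution on $[n]$, and the surrogate precision at $i$ is the mean of $y_j$ under it.

### 3.2 Problem Setup

A superscript $k$ refers to device $k$ and is omitted when the device is fixed. The objective is that of [2]:
$$F=\frac1K\sum_{k=1}^KF^k,\qquad F^k(x)=-\frac1m\sum_{i=1}^m\sum_{j=1}^n y_jP^k_{ij}(x)\in[-1,0].\tag{3.2}$$

One *sample* is one example evaluated at one model. As in the minibatches of [2], evaluating a set of examples gives $\ell_{ij}$ and $\nabla\ell_{ij}$ for all pairs in the set. For (3.1), a sample is one forward and backward pass, and arithmetic on the results is not counted. A full local pass thus costs $n$ samples. One *round* is one multiplication by the mixing matrix $W$, in which each device sends one vector of $\mathbb R^d$ to its neighbors.

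**Assumption 1.** *Every $\ell^k_{ij}$ is positive and differentiable, $\|\nabla\log\ell^k_{ij}\|\le\Lambda$, and $\nabla\log\ell^k_{ij}$ is $\Lambda^2$-Lipschitz.*

**Assumption 2.** *$W$ is symmetric, $W\mathbf 1=\mathbf 1$, and $\lambda=\|W-\mathbf 1\mathbf 1^\top/K\|_2<1$.*

Assumption 2 is the network assumption of [2]. When the losses are bounded above by a known $M$, we also define
$$\kappa=\sup_{x,k}\frac1m\sum_{i=1}^m\frac{nM}{Z_i^k(x)}\ \ge 1.$$

**Lemma 3.1.**

*(i) Suppose, as in [2], that $0<C\le\ell_{ij}\le M$ and that $\ell_{ij}$ is $C_\ell$-Lipschitz and $L_\ell$-smooth. Then Assumption 1 holds with $\Lambda^2=L_\ell/C+C_\ell^2/C^2$, and $\kappa\le M/C$.*

*(ii) For the loss (3.1) with $C_h$-Lipschitz and $L_h$-smooth scores, Assumption 1 holds with $\Lambda^2=4\rho^2C_h^2+2\rho L_h$. With $M=1$, we have $\kappa\le\frac{2n}m\log(em)$.*

*Proof.* Part (i) follows from $\nabla\log\ell=\nabla\ell/\ell$ and $Z_i\ge nC$. In (ii), the value of $\Lambda$ follows from $|(\log\sigma)'|\le1$ and $|(\log\sigma)''|\le1/4$. The positive with the $r$-th largest score has $Z_i\ge r/2$. Summing $2n/r$ over $r\le m$ gives the bound on $\kappa$. ∎

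Rescaling $x$, **we take $\Lambda=1$ and $\epsilon\in(0,1]$ from now on**. For general $\Lambda$, replace $\epsilon$ by $\epsilon/\Lambda$ in every bound. All constants hidden in our theorems are absolute.

## 4 Decentralized Gradient Tracking with Exact Sampling

### 4.1 The Anchored Method

**Estimators.** Fix a device and two models $x,x'$. Draw $i$ uniformly from $[m]$. Given $i$, independently draw $j_1,j_2\sim P_i(x)$ and $j_3,j_4\sim P_i(x')$. Let
$$G(x;j,l)=(y_l-y_j)\nabla\log\ell_{ij}(x),\qquad \tau_j=\ell_{ij}(x')/\ell_{ij}(x).$$
The gradient estimator is $\mathcal G(x)=G(x;j_1,j_2)$. The difference estimator is
$$\mathcal D(x,x')=\begin{cases}\dfrac{\tau_{j_1}\tau_{j_2}}{\tau_{j_3}\tau_{j_4}}\,G(x';j_1,j_2)-G(x;j_1,j_2),&\|x'-x\|\le\frac14,\\[2mm] G(x';j_3,j_4)-G(x;j_1,j_2),&\text{otherwise.}\end{cases}\tag{4.1}$$
Neither requires the value of $Z_i$.

For a random vector $X$ and a real $b\ge1$, let $\mathrm{Avg}_b[X]$ be the mean of $\lceil b\rceil$ independent copies of $X$. For $b<1$, let it be $X/b$ with probability $b$ and zero otherwise. In both cases it has mean $\mathbb EX$ and variance at most $\mathbb E\|X\|^2/b$, and it uses at most $2b$ copies in expectation.

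**Sampler.** Each device keeps an *anchor* $\hat x$ at which it has made a full pass. For (3.1) it only needs to store the $n$ scores. To draw from $P_i(x)$ when $\|x-\hat x\|\le r$, repeat the following until acceptance:
$$\text{propose } j\sim P_i(\hat x),\qquad\text{accept with probability } e^{-r}\ell_{ij}(x)/\ell_{ij}(\hat x).\tag{4.2}$$

**Mixing.** Given an epoch length $q$, let $\theta=\frac14(1+K/q)^{-1/2}$ and $p=\lceil2\log(2/\theta)/\sqrt{1-\lambda}\rceil$. Set $\widetilde W=\mathsf T_p(W/\lambda)/\mathsf T_p(1/\lambda)$, where $\mathsf T_p$ is the Chebyshev polynomial of degree $p$. If $\lambda=0$, set $\widetilde W=W$. Applying $\widetilde W$ takes at most $p$ rounds.

> **Algorithm 1** (Anchored method)
>
> **Input:** $x_0^k=x_0$, $u^k_{-1}=v^k_{-1}=0$, and parameters $T,q,\eta,r$.
>
> For $t=0,\dots,T-1$, each device $k$ performs the following steps with independent randomness.
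>
> 1. If $t=0$ or $\|x_t^k-\hat x^k_{t-1}\|>r$, set $\hat x_t^k=x_t^k$ and make a full pass there. Otherwise set $\hat x_t^k=\hat x_{t-1}^k$.
> 2. If $q$ divides $t$, set $u_t^k=\nabla F^k(x_t^k)$.
> 3. Otherwise set $u_t^k=u_{t-1}^k+\mathrm{Avg}_{q/K}[\mathcal D^k(x_{t-1}^k,x_t^k)]$. The draws at the two models use (4.2) with anchors $\hat x_{t-1}^k$ and $\hat x_t^k$, respectively.
> 4. Set $v_t^k=\sum_l\widetilde W_{kl}(v_{t-1}^l+u_t^l-u_{t-1}^l)$.
> 5. Set $x_{t+1}^k=\sum_l\widetilde W_{kl}(x_t^l-\eta v_t^l)$.

Moving the anchor does not reset $u_t^k$. Devices can therefore move their anchors at different random times while their estimation errors remain uncorrelated.

**Theorem 4.1.** *Under Assumptions 1 and 2, run Algorithm 1 with*
$$\eta=\tfrac1{32},\qquad T=\lceil71/\epsilon^2\rceil,\qquad r=\tfrac14\log(e+N\epsilon^2),\qquad q=\lceil\sqrt N e^{-r}\rceil .$$
*Then $\bar x_t=\frac1K\sum_kx_t^k$ satisfies*
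$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x_t)\|^2\le\epsilon^2.\tag{4.3}$$
*The expected number of samples over all devices is $\mathcal O(N+\Phi(N,\epsilon))$, and the number of rounds is*
$$\mathcal O\Big(\frac{\log(2+K/n+K\epsilon)}{\epsilon^2\sqrt{1-\lambda}}\Big).\tag{4.4}$$

**Remark 1.** For a fixed dataset and network, both costs are $\mathcal O(\epsilon^{-2})$, against $\mathcal O(\epsilon^{-4})$ and $\mathcal O(\epsilon^{-4+4\alpha})$ in [2]. The sample bound involves neither $m$ nor $\lambda$. It depends on $K$ only through $N$, so the average load per device enjoys linear speedup. The logarithm in (4.4) is constant when $K\le\min\{n,1/\epsilon\}$. Unlike [2], the method uses full passes and batches of non-constant size.

### 4.2 The Pass-Free Method

When positives are plentiful, full passes are wasteful. If $\ell_{ij}\le M$, we can instead use the sampler
$$\text{propose } j \text{ uniformly from }[n],\qquad\text{accept with probability }\ell_{ij}(x)/M.\tag{4.5}$$

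> **Algorithm 2** (Pass-free method)
>
> Run Algorithm 1 without Step 1, and make every draw with (4.5). In Step 2, set $u_t^k=\mathrm{Avg}_{T/K}[\mathcal G^k(x_t^k)]$.

**Theorem 4.2.** *Suppose that Assumptions 1 and 2 hold and $\ell_{ij}^k\le M$. With $\eta$ and $T$ as in Theorem 4.1 and $q=\lceil\sqrt T\rceil$, Algorithm 2 satisfies (4.3) and (4.4). The expected number of samples over all devices is $\mathcal O(\kappa\epsilon^{-3})$.*

**Remark 2.** The exponent 3 is familiar from variance reduction. The purpose of this theorem is the explicit factor $\kappa$, which Theorem 4.3 shows to be nearly necessary.

Under the assumptions of [2], with $M/C$ constant, the better of our two methods uses $\mathcal O(\min\{\sqrt N\epsilon^{-2},\epsilon^{-3}\})$ samples in total. If pairs are counted instead of examples, a full pass costs $mn$, and the same proofs apply with $N$ replaced by $Kmn$. For $K=1$ this gives $\mathcal O(\min\{\sqrt{mn}\,\epsilon^{-2},\epsilon^{-3}\})$ pairs, which improves on [3] by a factor of at least $\sqrt m$.

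### 4.3 A Matching Lower Bound

We now allow any randomized algorithm, with free communication and unlimited memory. It knows the labels and accesses the scores through queries. One sample returns $h_j^k(x)$ and $\nabla h_j^k(x)$ for an arbitrary, adaptively chosen triple $(k,j,x)$.

**Theorem 4.3.** *There is an absolute constant $c_0>0$ with the following property. Let $1\le m\le n/2$ and $\epsilon\le c_0\min\{K^{-1/2},\log^{-2}(en)\}$, and put*
$$\bar N=\min\Big\{N,\frac n{m\epsilon^2}\Big\}.$$
*There is a dimension $d$ such that the following holds. Suppose an algorithm returns $x_{\rm out}$ with $\mathbb E\|\nabla F(x_{\rm out})\|^2\le\epsilon^2$ on every instance of (3.1)–(3.2) on $\mathbb R^d$ with $\rho=1$ and $\frac14$-Lipschitz, $\frac14$-smooth scores. Then on some such instance it uses $\Omega(\Phi(\bar N,\epsilon))$ samples in expectation.*

**Remark 3.** These instances satisfy Assumption 1 with $\Lambda=1$, by Lemma 3.1(ii). In the range of Theorem 4.3 we also have $N=\mathcal O(\Phi(N,\epsilon))$. The optimal sample complexity for the sigmoid loss is therefore as follows.

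| Regime | Optimal number of samples |
|---|---|
| $N\le\epsilon^{-2}$ | $\Theta(\sqrt N\epsilon^{-2})$ |
| $Km\le\epsilon^{-2}\le N$ | $\Theta\big(N/(\epsilon\log(e+N\epsilon^2))\big)$ |
| $\epsilon^{-2}\le Km$ | $\Omega\big(\frac{n/m}{\epsilon^3\log(e+n/m)}\big)$ and $\mathcal O\big(\frac{(n/m)\log(em)}{\epsilon^3}\big)$ |

An ordinary average of bounded, Lipschitz, smooth losses needs only $\mathcal O(\epsilon^{-3})$ samples, however large $N$ is [14]. With rare positives, AUPRC maximization is thus harder by a factor of order $N\epsilon^2/\log(e+N\epsilon^2)$.

## 5 Proofs

### 5.1 Proof of Theorem 4.1

We first analyze the estimators, then the samplers, and then the iteration. The lemmas cover both algorithms.

**Lemma 5.1.** *On each device, $\mathbb E\,\mathcal G(x)=\nabla F^k(x)$ and $\mathbb E\,\mathcal D(x,x')=\nabla F^k(x')-\nabla F^k(x)$. Moreover, $\|\mathcal G(x)\|\le1$ and $\|\mathcal D(x,x')\|\le8\|x'-x\|$ always. In particular, $\|\nabla F^k\|\le1$ and $F^k$ is $L$-smooth with $L=8$.*

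*Proof.* We have $\nabla P_{ij}=P_{ij}(\nabla\log\ell_{ij}-\sum_lP_{il}\nabla\log\ell_{il})$. Hence
$$-\nabla\sum_jy_jP_{ij}=\sum_{j,l}P_{ij}P_{il}(y_l-y_j)\nabla\log\ell_{ij}.$$
This gives the claims for $\mathcal G$, and therefore for the second case of (4.1).

For the first case, note that
$$P_{ij}(x)\tau_j=P_{ij}(x')\frac{Z_i(x')}{Z_i(x)},\qquad \sum_j\frac{P_{ij}(x')}{\tau_j}=\frac{Z_i(x)}{Z_i(x')}.$$
The four draws are independent given $i$, so the normalizers cancel. The first term of (4.1) thus has conditional mean $\sum_{j,l}P_{ij}(x')P_{il}(x')G(x';j,l)$, as required.

Finally, let $s=\|x'-x\|\le\frac14$. Assumption 1 gives $|\log\tau_j|\le s$ and $\|G(x';j,l)-G(x;j,l)\|\le s$. Therefore $\|\mathcal D\|\le e^{4s}-1+s\le(4e-3)s\le8s$. ∎

**Lemma 5.2.** *Both samplers return an exact draw from $P_i(x)$. The expected number of proposals is at most $e^{2r}$ for (4.2), and equals $nM/Z_i(x)$ for (4.5).*

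*Proof.* By Assumption 1, the acceptance probability in (4.2) lies in $[e^{-2r},1]$. A trial of (4.5) succeeds with probability $Z_i(x)/(nM)$. In both cases, the probability that $j$ is proposed and accepted is proportional to $\ell_{ij}(x)$. ∎

For a family $z=(z^1,\dots,z^K)$, write $\bar z$ for its mean, $z^\perp=(z^k-\bar z)_k$, and $\|z\|_K^2=\frac1K\sum_k\|z^k\|^2$. Unless indicated otherwise, sums run over $0\le t<T$. Define
$$S=\sum_t\mathbb E\|x_{t+1}-x_t\|_K^2,\qquad V=\sum_t\mathbb E\|\bar u_t\|^2,\qquad U=2+L^2S .$$
These are finite because all estimators are bounded. Let $g_t^k=\nabla F^k(x_t^k)$ and $e_t=u_t-g_t$, with $g_{-1}=e_{-1}=0$.

**Lemma 5.3.** *For both algorithms,*
$$\sum_t\mathbb E\|\bar e_t\|^2\le U,\qquad\sum_t\mathbb E\|u_t-u_{t-1}\|_K^2\le4(1+K/q)U .$$

*Proof.* Let $\xi_t^k$ be $u_t^k$ minus its conditional mean given the earlier iterations. By Lemma 5.1, $e_t=\xi_t$ if $q$ divides $t$, and $e_t=e_{t-1}+\xi_t$ otherwise. The vectors $\xi_t^k$ are pairwise orthogonal in $L^2$, since they are martingale differences in $t$ and conditionally independent in $k$.

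In Step 3, $\mathbb E\|\xi_t\|_K^2\le\frac KqL^2\,\mathbb E\|x_t-x_{t-1}\|_K^2$. Step 2 adds no noise in Algorithm 1. In Algorithm 2 it contributes at most $\lceil T/q\rceil K/T\le2K/q$ in total. Thus
$$\Xi:=\sum_t\mathbb E\|\xi_t\|_K^2\le\frac Kq\,U.$$
Each $\xi_t$ enters at most $q$ of the errors, so $\sum_t\mathbb E\|\bar e_t\|^2\le\frac qK\Xi\le U$.

Next, $e_t-e_{t-1}$ equals $\xi_t$, except at the start of an epoch, where the noise of the preceding epoch is also subtracted. Hence $\sum_t\mathbb E\|e_t-e_{t-1}\|_K^2\le2\Xi$. We also have $\sum_t\mathbb E\|g_t-g_{t-1}\|_K^2\le1+L^2S\le U$. The second claim follows from $u_t=g_t+e_t$. ∎

**Lemma 5.4.** *For both algorithms, $\bar x_{t+1}=\bar x_t-\eta\bar u_t$ and $\sum_{t=0}^T\mathbb E\|x_t^\perp\|_K^2\le\eta^2U/9$.*

*Proof.* The matrix $\widetilde W$ preserves means. Thus $\bar v_t=\bar u_t$, and the first claim follows.

We have $|\mathsf T_p|\le1$ on $[-1,1]$ and $\mathsf T_p(1/\lambda)\ge\frac12(1+\sqrt{1-\lambda})^p\ge1/\theta$. So $\widetilde W$ has norm at most $\theta$ on $\mathbf 1^\perp$, and
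$$\|v_t^\perp\|_K\le\theta\big(\|v_{t-1}^\perp\|_K+\|u_t-u_{t-1}\|_K\big),\qquad\|x_{t+1}^\perp\|_K\le\theta\big(\|x_t^\perp\|_K+\eta\|v_t^\perp\|_K\big).$$
By Young's convolution inequality, nonnegative sequences with $a_{-1}=0$ and $a_t\le\theta(a_{t-1}+c_t)$ satisfy $\sum a_t^2\le(\frac\theta{1-\theta})^2\sum c_t^2$. Here $(\frac\theta{1-\theta})^2\le\frac1{9(1+K/q)}$. The first recursion and Lemma 5.3 give $\sum_t\mathbb E\|v_t^\perp\|_K^2\le U$. The second recursion then gives the claim. ∎

**Lemma 5.5.** *For both algorithms with $\eta=1/32$, we have $\sum_t\mathbb E\|\nabla F(\bar x_t)\|^2\le71$ and $S\le1$.*

*Proof.* Splitting each step into its mean and the remainder, Lemma 5.4 gives $S\le\eta^2V+4\eta^2U/9$. Since $L\eta=1/4$, we get $U\le2+V/16+U/32$, that is,
$$U\le(64+2V)/31.\tag{5.1}$$
Smoothness gives
$$F(\bar x_{t+1})\le F(\bar x_t)-\frac\eta2\|\nabla F(\bar x_t)\|^2-\frac{3\eta}8\|\bar u_t\|^2+\frac\eta2\|\bar u_t-\nabla F(\bar x_t)\|^2 .$$
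The last squared norm is at most $2\|\bar e_t\|^2+2L^2\|x_t^\perp\|_K^2$. By Lemmas 5.3 and 5.4, its expectations sum to at most $3U$. Using $F\in[-1,0]$ and (5.1),
$$\sum_t\mathbb E\|\nabla F(\bar x_t)\|^2+\tfrac34V\le64+3U\le71+\tfrac14V .$$
This proves the first claim and $V\le142$. Then $U<12$ by (5.1), so $S\le1$. ∎

*Proof of Theorem 4.1.* Lemma 5.5 gives (4.3). There are at most $2pT$ rounds, and
$$K/q\le K\sqrt{(e+N\epsilon^2)/N}\le\sqrt{eK/n}+K\epsilon .$$
This gives (4.4). It remains to count samples.

Between two consecutive anchors, a device travels a distance greater than $r$. By the Cauchy–Schwarz inequality, the expected path length averaged over devices is at most $\sqrt{TS}\le\sqrt T$. So Step 1 costs at most $N(1+\sqrt T/r)$ in expectation.

Step 2 costs $N\lceil T/q\rceil$. Step 3 uses at most $2q$ copies of $\mathcal D$ per iteration in expectation, over the whole network. By Lemma 5.2 it costs $\mathcal O(Tqe^{2r})$ in total.

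Since $\sqrt Ne^{-r}\ge\frac12$, we have $q\le2\sqrt Ne^{-r}$. The total cost is therefore
$$\mathcal O\Big(N+\frac N{\epsilon r}+\frac{e^r\sqrt N}{\epsilon^2}\Big).$$
If $N\epsilon^2\le1$, then $e^r\le2$. Otherwise the last term equals $\frac N\epsilon\cdot\frac{(e+N\epsilon^2)^{1/4}}{(N\epsilon^2)^{1/2}}=\mathcal O(\frac N{\epsilon r})$. In both cases the total is $\mathcal O(N+\Phi(N,\epsilon))$. ∎

### 5.2 Proof of Theorem 4.2

Lemma 5.5 gives (4.3), and $K/q\le K\epsilon$ gives (4.4). The index $i$ is uniform, so by Lemma 5.2 each copy of $\mathcal G$ or $\mathcal D$ has conditional expected cost $\mathcal O(\kappa)$. The expected number of copies is at most $2Tq+2T\lceil T/q\rceil=\mathcal O(\epsilon^{-3})$. ∎

### 5.3 Proof of Theorem 4.3

The hard instance has $R$ stages, and its negatives form $J$ groups of $B$ types. At each stage, one unknown type in each group receives a high score and carries a piece of the next descent direction. Progress requires a constant fraction of the $J$ pieces, which costs $\Omega(JB)$ samples.

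Symbols defined in this subsection are local to it. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Construction.** Fix a multiple $J$ of $K$, an integer $B\ge1$, and $\alpha\in(0,\frac1{32}]$, with
$$B\le n/m,\qquad JB\le K(n-m).$$
Let $R=\lfloor1/(32\alpha)\rfloor$. The variable is $w=(w_1,\dots,w_R)\in(\mathbb R^D)^R$, and the model is $x=sw$. The scale $s$ and the large integer $D$ are chosen later.

Let $\gamma=\pi/600$. Choose an absolute $\delta\in(0,1)$ such that, for every $l\ge1$, a sum of $l$ independent uniform unit complex numbers has modulus below $2\delta\sqrt l$ with probability at most $0.01$. Such a $\delta$ exists by the central limit theorem, because none of these sums has an atom at zero. Put $\nu=\delta^2\sin^2\gamma/100$ and $J_0=\lfloor\nu J\rfloor$.

For $t\in[R]$ and $g\in[J]$, draw a *mark* $j_{t,g}$ uniformly from $[B]$. Also draw $u_{t,g}\in\mathbb C^D$ with entries uniform on the unit circle. All marks and entries are independent. Let
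$$v_t=J^{-1/2}\sum_gu_{t,g},\qquad\langle u,v\rangle=\frac1D\,\mathrm{Re}\sum_{a=1}^Du_a\overline{v_a},\qquad Y(w_t)=\big(e^{\mathrm i\sqrt Dw_{t,a}}\big)_{a\le D}.$$
With $\vartheta_{t,a}=\sqrt Dw_{t,a}-\arg v_{t,a}$, define
$$\zeta_{t,g}=\sqrt J\,\langle u_{t,g},Y(w_t)\rangle,\qquad z_t=\frac1J\sum_g\zeta_{t,g}=\frac1D\sum_a|v_{t,a}|\cos\vartheta_{t,a}.$$

Fix a nondecreasing $C^\infty$ function $\Gamma$ that equals $0$ exactly on $(-\infty,0]$ and $1$ exactly on $[1,\infty)$. Let $\Gamma_i(p)=\Gamma(16p-i)$, which rises from $0$ to $1$ on $[\frac i{16},\frac{i+1}{16}]$. Let $\chi(z)=\Gamma\big(\frac{z-\cos2\gamma}{\cos\gamma-\cos2\gamma}\big)$. Progress in stage $t$ is measured by
$$p_t^\pm=\frac1D\sum_a\chi(\pm\cos\vartheta_{t,a}),\qquad p_t=p_t^++p_t^-,$$
with $p_0^+=1$ and $p_0^-=0$. The chain is
$$H=\sum_{t=1}^R\Big[\Gamma_3(p_{t-1}^+)(2+z_t)-\Gamma_3(p_{t-1}^-)(2-z_t)\Big].$$
The coefficient of $z_t$ in $H$ is $A_t=\Gamma_3(p_{t-1}^+)+\Gamma_3(p_{t-1}^-)\in[0,2]$. Further, set
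$$\omega_t=\Gamma_2(p_{t-1})\prod_{t'=t}^R\big(1-\Gamma_1(p_{t'})\big),\qquad Q_t=\frac{(B+1)^{\omega_t}-1}B\in[0,1],$$
$$o_{t,g}=\alpha A_t\zeta_{t,g},\qquad\bar o_t=\alpha A_tz_t,\qquad\beta(z)=\tfrac18\sin 8z .$$
The weight of type $(g,j)\in[J]\times[B]$ is
$$E_{g,j}=1+\alpha H+\sum_{t=1}^RQ_t\Big[B\,\mathbb I(j=j_{t,g})\big(\tfrac14+\beta(o_{t,g})\big)-\tfrac14-\bar o_t\Big].\tag{5.2}$$

If $\omega_t>0$, then $p_{t-1}>2/16$, so $\omega_{t'}=0$ for all $t'<t$. Moreover, wherever $\omega_t$ vanishes, so do all its derivatives. Hence **at any point, at most one term of the sum in (5.2) contributes to the value or the derivatives**. We call it the active term.

Each device receives $J/K$ groups and holds $\lfloor K(n-m)/(JB)\rfloor$ copies of each of their types. This accounts for $n_1\ge(n-m)/2\ge n/4$ negatives. The other $n_2=n-m-n_1$ negatives have constant weight $1$. Every positive has score $0$, and a negative of weight $E$ has score
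$$h(x)=\sigma^{-1}\Big(\frac m{4n}E(x/s)\Big).\tag{5.3}$$

Call the draw *regular* if the following two conditions hold for every $t$.

- The matrix $(\langle u_{t,g},u_{t,g'}\rangle)_{g,g'}$ has spectral norm at most $2$.
- All entries of $v_t$ are nonzero, and at least $3D/4$ of them have modulus at least $\delta$.

By the law of large numbers, the draw is regular with probability tending to one as $D\to\infty$. We have $\langle Y,Y\rangle=1$, and $\langle\partial_{\mathbf e}Y,\partial_{\mathbf e}Y\rangle\le1$ for every unit direction $\mathbf e$. So a regular draw satisfies, at every $w$,
$$\frac1J\sum_g\zeta_{t,g}^2\le2,\qquad\frac1J\sum_g(\partial_{\mathbf e}\zeta_{t,g})^2\le2.\tag{5.4}$$
In particular, $|z_t|\le\sqrt2$ and $\|\nabla z_t\|\le\sqrt2$. It follows that $|\alpha H|\le\frac18$ and $|\bar o_t|\le\frac18$.

The next two lemmas show that a regular draw is a valid instance whose gradient is large until the last stage.

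**Lemma 5.6.** *Let $\Upsilon=\log B+\alpha\sqrt J+(\alpha\sqrt J)^{1/2}$. There is an absolute $C_1$ such that, for a regular draw and $s\ge C_1\Upsilon$, the scores (5.3) are well defined, $\frac14$-Lipschitz and $\frac14$-smooth.*

*Proof.* Let $\mathcal M=BQ_t\,\mathbb I(j=j_{t,g})$ for the active term, or $\mathcal M=0$ if there is none. From (5.2),
$$\tfrac12+\tfrac18\mathcal M\le E_{g,j}\le\tfrac98+\tfrac38\mathcal M\le2B.\tag{5.5}$$
So the argument of $\sigma^{-1}$ in (5.3) lies in $(0,\frac12]$.

A function $\frac1D\sum_a\phi_a(\sqrt Dw_{t,a})$ has gradient norm at most $\max_a\|\phi_a'\|_\infty$ and Hessian norm at most $\max_a\|\phi_a''\|_\infty$. Hence the first two derivatives of $p_t^\pm$ and $A_t$ are bounded by $C$. Likewise, the values and first two derivatives of $o_{t,g}$ and $\bar o_t$ are bounded by $C\alpha\sqrt J$.

Each term of $H$ involves at most two consecutive blocks, so $\|\nabla H\|\le C\sqrt R$ and $\|\nabla^2H\|\le C\sqrt J$. Since $\alpha\sqrt R\le\Upsilon$ and $\alpha\sqrt J\le\min\{\Upsilon,\Upsilon^2\}$, we obtain
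$$\|\nabla^i(\alpha H)\|+\|\nabla^i\bar o_t\|+\|\nabla^i\beta(o_{t,g})\|\le C\Upsilon^i,\qquad i=1,2.\tag{5.6}$$

We next bound the derivatives of the product $\Pi=\prod_{t'\ge t}(1-f_{t'})$, where $f_{t'}=\Gamma_1(p_{t'})$. Each $f_{t'}$ is nonnegative with bounded Hessian, so $\|\nabla f_{t'}\|^2\le Cf_{t'}$. Let $\Sigma=\sum_{t'\ge t}f_{t'}$. The product with at most two factors removed is at most $e^{2-\Sigma}$. Since the factors depend on disjoint blocks,
$$\|\nabla\Pi\|^2\le C\Sigma e^{4-2\Sigma}\le C.$$
The block-diagonal part of $\nabla^2\Pi$ has norm at most $C$, and the rest has Frobenius norm at most $C\Sigma e^{2-\Sigma}\le C$. Thus the first two derivatives of $\omega_t$ are bounded by $C$.

If $B\ge2$, it follows that $\|\nabla^i(BQ_t)\|\le C\Upsilon^i(1+BQ_t)$ and $\|\nabla^iQ_t\|\le C\Upsilon^i$. The product rule, (5.5) and (5.6) give
$$\|\nabla^iE_{g,j}\|\le C\Upsilon^i(1+\mathcal M)\le C\Upsilon^iE_{g,j},\qquad i=1,2.\tag{5.7}$$
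If $B=1$, the bracket in (5.2) equals $\beta(o_{t,g})-\bar o_t$, whose value and gradient are at most $C\alpha\sqrt J$. The derivatives of $Q_t$ are bounded by $C$, so (5.7) holds in this case too.

Finally, put $\psi=\frac m{4n}E_{g,j}$. The score is $\log\psi-\log(1-\psi)$, and $1-\psi\ge\psi$. By (5.7), its $i$-th derivative in $x$ is at most $C(\Upsilon/s)^i$. A large $C_1$ completes the proof. ∎

**Lemma 5.7.** *There are absolute $c_1,c_2>0$ such that the following holds for a regular draw with $\alpha\log(B+1)\le c_2$. If $p_R(w)\le\frac1{16}$, then $\|\nabla_xF(sw)\|\ge c_1\alpha/s$.*

*Proof.* All derivatives in this proof are taken in $w$. We first bound $\nabla H$ from below.

Let $t\ge1$ be the first stage with $\max\{p_t^+,p_t^-\}<\frac14$. Then $A_t\ge1$. View $H$ as a function of the numbers $\cos\vartheta_{t,a}$. In each of them, $p_t^+$ is nondecreasing and $p_t^-$ is nonincreasing. Since $|z_{t+1}|<2$, term $t+1$ of $H$, if present, is nondecreasing in each of them. Therefore
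$$\partial H/\partial(\cos\vartheta_{t,a})\ge|v_{t,a}|/D.$$
Since $p_t<\frac12$, more than $D/2$ coordinates have $|\sin\vartheta_{t,a}|\ge\sin\gamma$. At least $D/4$ of these also have $|v_{t,a}|\ge\delta$, and for those $|\partial H/\partial w_{t,a}|\ge\delta\sin\gamma/\sqrt D$. Hence $\|\nabla H\|\ge\frac12\delta\sin\gamma$.

Each group has exactly one mark per stage. So the mean of $E_{g,j}$ over $j$ is $1+\alpha H+\Delta_g$, where
$$\Delta_g=\sum_{t'}Q_{t'}\big(\beta(o_{t',g})-\bar o_{t'}\big).$$
Let $\Delta^k$ be the mean of $\Delta_g$ over the groups of device $k$. By (3.2) and (5.3),
$$F^k=\varphi(1+\alpha H+\Delta^k),\qquad\varphi(\mu)=-\frac{2n}{2n+n_1\mu+n_2}.$$
The argument of $\varphi$ lies in $[\frac12,\frac32]$. On this interval, $\frac1{25}\le\varphi'\le\frac12$ and $|\varphi''|\le\frac12$.

Take $\mathbf e=\nabla H/\|\nabla H\|$. Write $\mathrm{avg}$ and $\mathrm{rms}$ for the mean and root mean square over $g\in[J]$. In the terms containing $\partial_{\mathbf e}\Delta^k$, compare $\varphi'(1+\alpha H+\Delta^k)$ with $\varphi'(1+\alpha H)$. The Cauchy–Schwarz and Jensen inequalities give
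$$\partial_{\mathbf e}F\ge\frac\alpha{25}\|\nabla H\|-\frac12\big|\mathrm{avg}(\partial_{\mathbf e}\Delta_g)\big|-\frac12\,\mathrm{rms}(\Delta_g)\,\mathrm{rms}(\partial_{\mathbf e}\Delta_g).\tag{5.8}$$

The last two terms vanish if no term is active. Otherwise, drop the index of the active term and let $b=\log(B+1)$. We have $|\partial_{\mathbf e}Q|\le Cb$, and (5.4) gives $\mathrm{rms}(o_g)+\mathrm{rms}(\partial_{\mathbf e}o_g)\le C\alpha$. So the last term of (5.8) is at most $Cb\alpha^2$ in absolute value.

For the middle term, note that $\mathrm{avg}(\Delta_g)=Q\,\mathrm{avg}(\beta(o_g)-o_g)$. Since $|\beta(z)-z|\le Cz^2$ and $|\beta'(z)-1|\le C|z|$, this term is also at most $Cb\alpha^2$ in absolute value. Thus
$$\partial_{\mathbf e}F\ge\tfrac1{50}\,\alpha\,\delta\sin\gamma-Cb\alpha^2,$$
and a small $c_2$ proves the lemma. ∎

The next two lemmas limit what an algorithm can learn.

**Lemma 5.8.** *Fix $t$ and $I\subseteq[J]$ with $|I|=J_0$. If a random point $w$ is independent of $(u_{t,g})_{g\notin I}$, then $\Pr(p_t(w)>\frac1{16})\le3e^{-D/5000}$.*

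*Proof.* Write $v_t=v'+v''$, where $v'$ collects the terms with $g\in I$. For each coordinate $a$, consider three events:

1. $|v'_a|>\delta\sin\gamma$;
2. $|v''_a|<\delta$;
3. $\sqrt Dw_{t,a}-\arg v''_a$ is within $3\gamma$ of $\pi\mathbb Z$.

Each has probability at most $0.01$. For the first, use $\mathbb E|v'_a|^2\le\nu$. For the second, use the choice of $\delta$ and $J-J_0\ge J/4$. For the third, use that $\arg v''_a$ is uniform given $w$.

Events of each kind are independent across $a$, conditionally on $w$ for the third kind. By Hoeffding's inequality, with probability at least $1-3e^{-D/5000}$, each kind occurs for at most $0.02D$ coordinates.

If none of the three events occurs at $a$, then $\arg v_{t,a}$ is within $\gamma$ of $\arg v''_a$. Hence $|\cos\vartheta_{t,a}|\le\cos2\gamma$, and coordinate $a$ contributes nothing to $p_t$. So $p_t\le0.06<\frac1{16}$. ∎

Define $E^{(t)}_{g,j}$ from (5.2) by three changes:

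- delete the terms of index greater than $t$, both in $H$ and in the sum;
- replace every factor $1-\Gamma_1(p_{t'})$ with $t'\ge t$ by $1$;
- replace $z_t$ by $0$, both in $H$ and in $\bar o_t$.

This function depends only on the stages before $t$, on the bit $\mathbb I(j=j_{t,g})$, and, if that bit is $1$, on $u_{t,g}$.

**Lemma 5.9.** *If $p_{t'}(w)\le\frac1{16}$ for all $t'\ge t$, then $E_{g,j}$ and $E^{(t)}_{g,j}$ have the same value and gradient at $w$.*

*Proof.* The deleted terms vanish near $w$. The replaced factors have value $1$ and gradient $0$ at $w$. After these two changes, $\omega_t=\Gamma_2(p_{t-1})$, and the total coefficient of $z_t$ is $\alpha A_t(1-Q_t)$. This coefficient is identically zero, because $A_t\ne0$ forces $p_{t-1}>\frac3{16}$ and hence $Q_t=1$. ∎

*Proof of Theorem 4.3.*

**Parameters.** Let $C_2=2/c_1$ and $c_3=(3C_1C_2)^{-2}$. Choose
$$J=K\min\Big\{n-m,\Big\lfloor\frac{c_3}{K\epsilon^2}\Big\rfloor\Big\},\qquad B=\Big\lfloor\min\Big\{\frac nm,\frac{K(n-m)}J\Big\}\Big\rfloor,$$
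$$s=3C_1\log B+9C_1^2C_2\,\epsilon\sqrt J,\qquad\alpha=C_2\epsilon s .$$
For small $c_0$ we have $J\ge K$, and $B\ge1$ satisfies the constraints of the construction.

Since $\epsilon\sqrt J\le1/(3C_1C_2)$, each of the three terms of $C_1\Upsilon$ is at most $s/3$. So Lemma 5.6 applies. Also $s\le3C_1\log(en)$, so a small $c_0$ ensures $\alpha\le\frac1{32}$ and $\alpha\log(B+1)\le c_2$. By Lemma 5.7, every regular draw satisfies
$$p_R(w)\le\tfrac1{16}\quad\Longrightarrow\quad\|\nabla F(sw)\|\ge2\epsilon.\tag{5.9}$$

**A simulated run.** We may let a query return the weight $E_{g,j}$ and its gradient, since these determine the score and its gradient. Queries to the examples with constant scores reveal nothing. Define the algorithm arbitrarily on replies that no valid instance produces.

Let $\mathcal N=\lfloor\nu RJB/40\rfloor$. We simulate the algorithm for at most $\mathcal N$ queries, keeping a current stage $t$ that starts at $1$. A query to type $(g,j)$ is answered using $E^{(t)}_{g,j}$. Call it a *hit* if $j=j_{t,g}$ and group $g$ has had no hit in this stage. The stage ends after its $(J_0+1)$-th hit is answered. The simulation stops if stage $R$ ends. We bound the probability of two failure events.

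*First failure: stage $R$ ends.* During a stage, its marks enter the replies only through the bits $\mathbb I(j=j_{t,g})$. A mark that has not been hit is therefore uniform on the types not yet tried. So a query to a group with fewer than $B/2$ earlier queries in the stage is a hit with conditional probability at most $2/B$. At most $2\mathcal N/B$ pairs $(t,g)$ receive $B/2$ or more queries, and each pair yields at most one hit.

The expected number of hits is thus at most $4\mathcal N/B\le\nu RJ/10$. Ending stage $R$ requires more than $\nu RJ$ hits. By Markov's inequality, this failure has probability at most $0.1$.

*Second failure: a query or output $w$ made in some stage $t$ has $p_{t'}(w)>\frac1{16}$ for some $t'\ge t$.* Fix an index $i\le\mathcal N+1$, a stage $t'$, and $I\subseteq[J]$ with $|I|=J_0$. Let $w^{i,t',I}$ be the $i$-th point if the simulation produces it before using any $u_{t',g}$ with $g\notin I$. Otherwise let it be $0$. This point is a function of the remaining random variables and the algorithm's seed, so Lemma 5.8 applies to it.

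A point made in a stage $t\le t'$ is chosen after at most $J_0$ vectors of stage $t'$ have been used. It therefore equals some $w^{i,t',I}$. By a union bound, this failure has probability at most $3(\mathcal N+1)R\,2^Je^{-D/5000}$.

**Conclusion.** For large $D$, with probability at least $0.8$ the draw is regular and neither failure occurs. On this event, Lemma 5.9 and induction show that the real run agrees with the simulation. By (5.9), the algorithm then either makes more than $\mathcal N$ queries or returns a point with $\|\nabla F\|\ge2\epsilon$.

On each regular draw, the latter has probability at most $\frac14$, by Markov's inequality. So with probability at least $\frac12$, the draw is regular and more than $\mathcal N$ queries are made. Some regular draw therefore has expected cost at least
$$\frac{\mathcal N+1}2\ge c\,RJB\ge c\,\frac{JB}{\epsilon s}.$$

Our choices give $J=\Theta(\min\{N,\epsilon^{-2}\})$ and $JB=\Theta(\bar N)$. There are two cases.

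- If $J=K(n-m)$, then $B=1$, $\bar N=\mathcal O(\epsilon^{-2})$ and $s=\Theta(\epsilon\sqrt{\bar N})$. The bound is $\Omega(\sqrt{\bar N}/\epsilon^2)$.
- Otherwise $J=\Theta(\epsilon^{-2})$, $\bar N\epsilon^2=\Theta(B)$ and $s=\Theta(\log(e+\bar N\epsilon^2))$. The bound is $\Omega\big(\bar N/(\epsilon\log(e+\bar N\epsilon^2))\big)$.

In each case this is, up to a constant, the larger of the two terms of $\Phi(\bar N,\epsilon)$. ∎

## 6 Conclusion

Exact sampling allows AUPRC to be maximized over a network without a lower bound on the surrogate loss, in $\tilde{\mathcal O}(\epsilon^{-2}/\sqrt{1-\lambda})$ rounds. When positives are rare, the resulting sample complexity is optimal up to an absolute constant. For $N\gg\epsilon^{-2}$ it exceeds that of ordinary empirical risk minimization.

A logarithmic gap remains when the network holds more than $\epsilon^{-2}$ positives. Our lower bound requires high dimension and concerns samples only, not rounds. We have not evaluated the methods experimentally.
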